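\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\Oh}[1]{\mathcal{O}(#1)}
\newcommand{\Ptwo}{\ensuremath{P2|size|\sum C_j}}
\newcommand{\Pm}{\ensuremath{Pm|size|\sum C_j}}
\newcommand{\MP}{\textsc{Multiway Partition}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\title{On the Complexity of Total Completion Time Scheduling With Rigid Jobs and a Fixed Number of Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

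\begin{abstract}
A rigid job occupies a prescribed number of machines simultaneously. In 1999, Lee and Cai asked whether \Ptwo, the problem of minimizing the total completion time of rigid jobs on two identical machines, is strongly NP-hard or has a pseudo-polynomial algorithm. We show that under the Exponential Time Hypothesis (ETH), neither is the case. We give an exact algorithm with running time $P^{\Oh{\log^3 P}}$, where $P$ is the total processing time. So the problem is not strongly NP-hard, unless every problem in NP can be solved in quasi-polynomial time. We also prove that there is no pseudo-polynomial algorithm unless FPT${}={}$W[1], and no $P^{o(\log P)}$-time algorithm unless the ETH fails. As a consequence, a $(1+\varepsilon)$-approximation for $n$ jobs can be computed in time quasi-polynomial in $n/\varepsilon$, while either assumption excludes an FPTAS. Finally, we show that \Pm{} is strongly NP-hard for every fixed $m\geq 3$.
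\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that two mechanics run a workshop and that all customers of the day are waiting when it opens. Some repairs can be done by one mechanic, while others need both of them from start to finish. The mechanics want the average customer to leave as early as possible. If all repairs are of the same kind, they should always start the shortest one next. With both kinds present, a joint repair can only begin once both mechanics are free. It may then pay to put off a short repair for a long time, because it fits exactly into a gap that comes up later. In the three-field notation of Graham et~al.~\cite{GLLR79}, this is the case $m=2$ of the following problem:

\begin{problem}\Pm\\
\emph{Instance:} Jobs $j=1,\dots,n$ with processing times $p_j\in\mathbb{N}$ and sizes $size_j\in\{1,\dots,m\}$.\\
\emph{Task:} Run every job $j$ for $p_j$ consecutive time units on $size_j$ of the $m$ machines simultaneously, with at most one job per machine at a time, and minimize the sum of the completion times $C_j$.
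\end{problem}

An NP-hard scheduling problem is usually classified in one of two ways. Either it gets a pseudo-polynomial algorithm, which here means running time polynomial in $P=\sum_j p_j$, or it is shown to be strongly NP-hard. Lee and Cai~\cite{LC99} asked which of the two applies to \Ptwo. More than twenty years later, Jansen and Kahler~\cite{JK22} studied how fast scheduling problems with a fixed number of machines can be solved in terms of $P$, and they closed their work with the same question.

We show that, under standard assumptions, both proposed answers are wrong. The Exponential Time Hypothesis (ETH) says that for some $\delta>0$, \textsc{3-Sat} with $N$ variables has no $\Oh{2^{\delta N}}$-time algorithm~\cite{IPZ01}.

\begin{theorem}\label{thm:upper}
\Ptwo{} can be solved in time $P^{\Oh{\log^3 P}}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
\Ptwo{} cannot be solved in time $P^{\Oh{1}}$, unless $\mathrm{FPT}=\mathrm{W}[1]$. It cannot be solved in time $P^{o(\log P)}$, unless the ETH fails.
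\end{theorem}

If the problem were strongly NP-hard, Theorem~\ref{thm:upper} would solve every problem in NP in time $2^{\Oh{\log^4 N}}$ on inputs of length $N$, which contradicts the ETH. So under the ETH, the decision version of \Ptwo{} with unary processing times is neither in P nor NP-complete. This behavior is specific to two machines: with three or more, we prove strong NP-hardness.

Section~\ref{sec:prelim} fixes the terminology and reviews earlier work. We treat two machines in Section~\ref{sec:two} and more than two in Section~\ref{sec:more}. Section~\ref{sec:conclusion} lists the questions that remain open. Appendix~\ref{app:proofs} contains the proofs that are deferred from the main part.

\section{Preliminaries}\label{sec:prelim}

We begin with the number problems from which our reductions start. Then we describe schedules in terms of blocks, discuss related work and summarize our results.

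We write $\mathbb{N}=\{1,2,\dots\}$, $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$. Logarithms have base~$2$. A sum over $\{i,j\}\subseteq U$ runs over the unordered pairs of distinct elements of $U$.

\subsection{Multiway Partition and 3-Partition}

\begin{problem}\MP\\
\emph{Instance:} Items $a_1,\dots,a_\nu\in\mathbb{N}$ and targets $T_1,\dots,T_k\in\mathbb{N}$ with $\sum_s T_s=\sum_i a_i=:A$.\\
\emph{Task:} Decide whether the items can be distributed among $k$ bins such that the items in bin $s$ sum to $T_s$, for every $s\in[k]$.
\end{problem}

The special case with $\nu=3k$, a common target $T$ and $T/4<a_i<T/2$ is \textsc{3-Partition}, which is strongly NP-hard~\cite{GJ79}. Jansen, Kratsch, Marx and Schlotter proved that \textsc{Bin Packing} with unary input is W[1]-hard when parameterized by the number of bins. Filling the unused capacity with items of size $1$ gives the form that we need:

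\begin{theorem}[Jansen et~al.~\cite{JKMS13}]\label{thm:jkms}
There is no computable function $f$ such that \MP{} can be solved in time $f(k)A^{\Oh{1}}$, unless $\mathrm{FPT}=\mathrm{W}[1]$.
\end{theorem}

We call a CNF formula \emph{sparse} if every clause has one to three literals and every variable occurs at most three times. By the sparsification lemma~\cite{IPZ01} and the usual splitting of variables~\cite{Tov84}, the ETH excludes a $2^{o(N)}$-time satisfiability test for sparse formulas with $N$ variables.

\begin{lemma}\label{lem:sat}
A sparse formula with $N$ variables can be transformed in time $2^{\Oh{\sqrt N}}$ into an equivalent instance of \MP{} with $k=\Oh{\sqrt N}$ and $A=2^{\Oh{\sqrt N}}$.
\end{lemma}

Bringmann, D\"urr and W\k{e}grzycki~\cite{BDW26} give such a reduction for fixed $k$, with targets $2^{\Oh{N/k}}N^{\Oh{1}}$. Since our $k$ grows with $N$, we include a short proof in Appendix~\ref{app:proofs}.

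\subsection{Scheduling}

We call $p_j$ the \emph{length} of job $j$ and write $p(U)$ for the total length of a set $U$ of jobs. Note that $n\leq P$. Without loss of generality, $P\geq2$ and all starting times are integers. The decision version asks for a schedule with value at most a given threshold $y$.

A job is \emph{wide} if it needs all $m$ machines and \emph{narrow} otherwise. A \emph{block} $B$ consists of either one wide job or a non-empty set of narrow jobs, together with a schedule for them that starts at time $0$ and keeps at least one machine busy until it ends. We call the block wide or narrow accordingly. It has $n_B$ jobs, makespan $L_B\leq p(B)$ and total completion time $c_B$. A \emph{block partition} of a set of jobs is a family $\Pi$ of blocks that contains each of these jobs exactly once. We set
\[
\cost(\Pi)=\sum_{B\in\Pi}c_B+\sum_{\{B,B'\}\subseteq\Pi}\min\{L_Bn_{B'},\,L_{B'}n_B\}.
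\]
The next lemma is Smith's rule~\cite{Smi56}, applied to blocks.

\begin{lemma}\label{lem:blocks}
Running the blocks of $\Pi$ in non-decreasing order of $L_B/n_B$ gives total completion time $\cost(\Pi)$. The optimum of an instance is the minimum cost of a block partition of its jobs.
\end{lemma}
\begin{proof}
Running the blocks one after another gives the value $\sum_B c_B+\sum_{B\text{ before }B'}L_Bn_{B'}$. This is at least $\cost(\Pi)$, with equality for the stated order. An optimal schedule never leaves all machines idle before it ends. Cutting it at the start and at the end of every wide job shows that it is a sequence of blocks.
\end{proof}

\subsection{The Results by Lee and Cai and Related Work}

Lee and Cai~\cite{LC99} showed that \Ptwo{} is NP-hard and that the objectives $\sum w_jC_j$ and $L_{\max}$ lead to strongly NP-hard problems. They also gave dynamic programs and heuristics. We are not aware of an earlier exact algorithm that is quasi-polynomial in $P$, or of earlier evidence against a pseudo-polynomial one. For every fixed $m$, a PTAS follows from the work of Fishkin, Jansen and Porkolab~\cite{FJP01}.

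Neighboring problems fit the usual classification. The makespan of rigid jobs can be minimized in pseudo-polynomial time for $m\leq3$, and this is strongly NP-hard for $m\geq4$~\cite{DL89,HJRS20}. If every job prescribes \emph{which} machines it uses, minimizing $\sum C_j$ is strongly NP-hard on three machines~\cite{HVV94} and even on two~\cite{CLL98}. Our algorithm depends on the freedom to move a narrow job to the other machine.

Jansen and Kahler~\cite{JK22} and Bringmann et~al.~\cite{BDW26} proved conditional lower bounds on the exponent of $P$ for many problems with a fixed number of machines. For problems that are not already strongly NP-hard, these bounds are polynomial in $P$ for each fixed $m$. In Theorem~\ref{thm:lower}, the exponent is unbounded although $m=2$.

Expressing a completion time objective through squared differences between the machines is a classical idea, going back to Eastman, Even and Isaacs~\cite{EEI64}. Hermelin, Koana and Shabtay~\cite{HKS25} bound the load differences in optimal schedules for $Pm||\sum w_jC_j$ in order to prune a dynamic program. We also prune a dynamic program with a structure theorem, but the quantity that we bound is the number of blocks that have to be filled at the same time. Our combinatorial tool is the standard pigeonhole argument for equal subset sums.

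\subsection{Our Results}

We obtain the following picture for every fixed number of machines $m\geq2$:
\begin{itemize}
\item \Ptwo{} can be solved in time $2^{\Oh{\log^4P}}$ (Theorem~\ref{thm:upper}).
\item It has no pseudo-polynomial algorithm unless FPT${}={}$W[1], and no $2^{o(\log^2P)}$-time algorithm unless the ETH fails (Theorem~\ref{thm:lower}).
\item It has an approximation scheme that is quasi-polynomial in $n/\varepsilon$, but under either assumption it has no FPTAS (Corollary~\ref{cor:approx}).
\item \Pm{} is strongly NP-hard for every fixed $m\geq3$ (Theorem~\ref{thm:three}).
\end{itemize}

\section{Problems With Two Machines}\label{sec:two}

For $m=2$, the narrow jobs are those of size $1$. We may assume that each machine runs its jobs of a narrow block from time $0$ on, without gaps and in non-decreasing order of length, since this increases neither $L_B$ nor $c_B$. A narrow block is then just a set of jobs with \emph{signs} $\sigma_j\in\{+1,-1\}$ that name the machines.

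The \emph{position} of a block $B$, wide or narrow, is $\rho_B=2L_B/n_B$. By Lemma~\ref{lem:blocks}, blocks are run in the order of their positions. A narrow block has \emph{idle time} $\iota_B=2L_B-p(B)\geq0$, so its position is at least the average length of its jobs. Its \emph{span} is the interval $[\alpha_B,\beta_B]$ with
\[
\alpha_B=\min_{j\in B}p_j,\qquad \beta_B=\max\Big\{\rho_B,\ \max_{j\in B}p_j\Big\}.
\]
The span contains $\rho_B$ and the lengths of all jobs of $B$. Our algorithm reads the jobs in the order of their lengths and has to remember a block only while it passes through the block's span. Its running time rests on the following theorem.

\begin{theorem}\label{thm:structure}
Every instance of \Ptwo{} has an optimal block partition in which every real number lies in the spans of at most $K=\Oh{\log^3P}$ narrow blocks.
\end{theorem}

The proof is an exchange argument. We first show that overlapping spans are expensive. We then show that among many blocks, more than half can be dissolved and rebuilt into blocks that have no idle time and overlap very little.

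\subsection{The Cost of Overlapping Blocks}

For a narrow block $B$ and $x\geq0$, let $D_B(x)=\sum_{j\in B:\,p_j>x}\sigma_j$ and
\[
\delta_B=\int_0^\infty D_B(x)^2\,dx=p(B)+2\sum_{\{i,j\}\subseteq B}\sigma_i\sigma_j\min\{p_i,p_j\}.
\]
Of two jobs on the same machine, the shorter one delays the longer one. Therefore $c_B=p(B)+\sum_{\{i,j\}\subseteq B}\frac{1+\sigma_i\sigma_j}{2}\min\{p_i,p_j\}$, that is,
\begin{equation}\label{eq:inner}
2c_B=\tfrac32\,p(B)+\sum_{\{i,j\}\subseteq B}\min\{p_i,p_j\}+\tfrac12\,\delta_B .
\end{equation}
The next two functions measure how far $B$ extends to the left and to the right of $x$:
\begin{align*}
g_B^-(x)&=\sum_{j\in B}(x-p_j)^+ =n_Bx-\sum_{j\in B}\min\{p_j,x\},\\
g_B^+(x)&=\iota_B+\sum_{j\in B}(p_j-x)^+ =n_B\rho_B-\sum_{j\in B}\min\{p_j,x\}.
\end{align*}
Their minimum is
\[
g_B(x)=n_B\min\{\rho_B,x\}-\sum_{j\in B}\min\{p_j,x\}.
\]
For two narrow blocks, we define the symmetric quantity
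\[
E(B,B')=n_Bn_{B'}\min\{\rho_B,\rho_{B'}\}-\sum_{i\in B}\sum_{j\in B'}\min\{p_i,p_j\}.
\]
Finally, $\Lambda_{u,v}(x)=\min\{(x-u)^+,(v-x)^+\}$ is the tent function over the interval $[u,v]$.

\begin{lemma}\label{lem:basic}
Let $B$ and $B'$ be narrow blocks.
\begin{enumerate}
\item[(a)] We have $g_B^-(x)\geq(x-\alpha_B)^+$ and $g_B^+(x)\geq(\beta_B-x)^+$. Hence $g_B\geq\Lambda_{\alpha_B,\beta_B}\geq0$.
\item[(b)] We have $E(B,B')=n_{B'}\,g_B(\rho_{B'})+\sum_{i\in B}g_{B'}(p_i)$.
\item[(c)] If $\rho_B\leq\rho_{B'}$ and both spans contain $\theta$, then $E(B,B')\geq\max\{g_B^+(\theta),g_{B'}^-(\theta)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The shortest job gives the first bound, and the longest job gives $g_B^+(x)\geq(\max_{j\in B}p_j-x)^+$. For $x\leq\rho_B$, we also have $g_B^+(x)\geq g_B^+(x)-g_B^-(x)=n_B(\rho_B-x)\geq\rho_B-x$.

(b) When we expand the right-hand side, the term $n_{B'}\sum_{i\in B}\min\{p_i,\rho_{B'}\}$ cancels.

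(c) Since $\rho_B\leq\rho_{B'}$, we have $E(B,B')=\sum_{j\in B'}g_B^+(p_j)$. The function $g_B^+$ is non-negative and non-increasing, and $B'$ has a job of length at most $\theta$. So the sum is at least $g_B^+(\theta)$. By (a) and $\beta_B\geq\theta$, the summand for $j$ is at least $(\theta-p_j)^+$. So the sum is also at least $g_{B'}^-(\theta)$.
\end{proof}

\begin{lemma}\label{lem:exchange}
Let $U$ be a set of narrow jobs and let $\cR$ be a block partition of all other jobs. For a block partition $\cF$ of $U$, define
\begin{equation}\label{eq:phi}
\Phi(\cF)=\sum_{F\in\cF}\sum_{B\in\cR}n_B\,g_F(\rho_B)+\sum_{\{F,F'\}\subseteq\cF}E(F,F')+\frac12\sum_{F\in\cF}\delta_F .
\end{equation}
All summands are non-negative, and $2\cost(\cF\cup\cR)-\Phi(\cF)$ does not depend on $\cF$.
\end{lemma}
\begin{proof}
Non-negativity follows from Lemma~\ref{lem:basic}(a) and (b). Any two blocks satisfy $2\min\{L_Bn_{B'},L_{B'}n_B\}=n_Bn_{B'}\min\{\rho_B,\rho_{B'}\}$. Together with \eqref{eq:inner}, this shows that the difference equals
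\[
2\cost(\cR)+\tfrac32\,p(U)+\sum_{\{i,j\}\subseteq U}\min\{p_i,p_j\}+\sum_{B\in\cR}n_B\sum_{j\in U}\min\{p_j,\rho_B\}.\qedhere
\]
\end{proof}

\subsection{Balanced Blocks}

A narrow block $F$ is \emph{balanced} if $\sum_{j\in F}\sigma_j=0$ and $\sum_{j\in F}\sigma_jp_j=0$. It then has no idle time, and $\rho_F$ is the average length of its jobs. Suppose that these lengths lie in $[u,v]$, that $\ell$ of them are at most $x$ and that $r$ of them exceed $x$. The definitions give
\begin{equation}\label{eq:balanced}
|D_F(x)|\leq\min\{\ell,r\},\qquad g_F(x)\leq\min\{\ell\,(x-u)^+,\ r\,(v-x)^+\}.
\end{equation}
We say that $F$ \emph{crosses} $x$ if $\ell,r\geq1$. If it does not, then $D_F(x)=g_F(x)=0$.

Let $\lambda=\lfloor4\log(P+1)\rfloor+1$. Consider $\lambda$ vectors with at most four non-negative integer coordinates, whose sum is at most $P$ in every coordinate. As $2^\lambda>(P+1)^4$, two different subfamilies have the same sum. Removing their common members yields a \emph{relation}, that is, a non-empty subfamily with signs $\pm1$ whose signed sum is zero. Applied to the vectors $(1,p_j)$, this shows that any $\lambda$ narrow jobs contain a subset that forms a balanced block.

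\begin{lemma}\label{lem:greedy}
Every set of narrow jobs with lengths in $[u,v]$ can be split into a rest of at most $2\lambda$ jobs and a family $\cF$ of balanced blocks such that, for all $x\geq0$,
\[
\sum_{F\in\cF}|D_F(x)|\leq\lambda\qquad\text{and}\qquad\sum_{F\in\cF}g_F(x)\leq\lambda\,\Lambda_{u,v}(x).
\]
\end{lemma}
\begin{proof}
Let $z=(u+v)/2$ and first consider only the jobs of length at most $z$. As long as at least $\lambda$ of them remain, we extract a balanced block from the $\lambda$ shortest remaining ones. These blocks can only cross points $x<z$, where $\Lambda_{u,v}(x)=(x-u)^+$.

Fix a point $x$ that is crossed, and consider the first step that extracts a job longer than $x$. Just before this step, fewer than $\lambda$ remaining jobs have length at most $x$. No earlier block crosses $x$. So all blocks that cross $x$ together contain fewer than $\lambda$ jobs of length at most $x$, and \eqref{eq:balanced} gives both bounds.

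We treat the jobs longer than $z$ symmetrically, always extracting from the $\lambda$ longest remaining ones. These blocks only cross points $x>z$, where $\Lambda_{u,v}(x)=(v-x)^+$. Those that cross $x$ together contain fewer than $\lambda$ jobs longer than $x$, so \eqref{eq:balanced} applies again. Each of the two halves leaves fewer than $\lambda$ jobs.
\end{proof}

The rest has size $\Oh{\log P}$ no matter how large the set is, but in general it cannot be balanced. If we have many sets and may leave some of them untouched, then the rests can be made to cancel each other.

\begin{lemma}\label{lem:rebuild}
Let $U_1,\dots,U_{2\lambda}$ be disjoint sets of narrow jobs with lengths in $[\alpha,\beta]$. Let $\theta\in[\alpha,\beta]$ and $h=\Lambda_{\alpha,\theta}+\Lambda_{\theta,\beta}$. There are a set $I\subseteq[2\lambda]$ with $|I|>\lambda$ and a partition $\cF$ of $\bigcup_{i\in I}U_i$ into balanced blocks such that, for all $x\geq0$,
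\[
\sum_{F\in\cF}|D_F(x)|\leq6\lambda^2\qquad\text{and}\qquad\sum_{F\in\cF}g_F(x)\leq6\lambda^2\,h(x).
\]
\end{lemma}
\begin{proof}
For every $i$, we apply Lemma~\ref{lem:greedy} twice: to the jobs of $U_i$ of length at most $\theta$ with the interval $[\alpha,\theta]$, and to the other jobs of $U_i$ with the interval $[\theta,\beta]$. Let $R_i^-$ and $R_i^+$ be the two rests. The vectors
\[
v_i=\big(|R_i^-|,\ p(R_i^-),\ |R_i^+|,\ p(R_i^+)\big)
\]
sum to at most $P$ in every coordinate. We remove relations from them until fewer than $\lambda$ vectors remain. This gives a set $I$ with $|I|>\lambda$ and signs $\tau_i$ with $\sum_{i\in I}\tau_iv_i=0$.

For $i\in I$, give every job of $R_i^-\cup R_i^+$ the sign $\tau_i$. Then each of $\bigcup_{i\in I}R_i^-$ and $\bigcup_{i\in I}R_i^+$ is empty or a balanced block with at most $4\lambda^2$ jobs. Let $\cF$ consist of these blocks and of the blocks that Lemma~\ref{lem:greedy} produced for the indices in $I$.

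A point $x<\theta$ can only be crossed by blocks whose lengths lie in $[\alpha,\theta]$. The block $\bigcup_{i\in I}R_i^-$ contributes at most $4\lambda^2$ and $4\lambda^2\Lambda_{\alpha,\theta}(x)$ to the two sums, by \eqref{eq:balanced}. The other blocks contribute at most $2\lambda^2$ and $2\lambda^2\Lambda_{\alpha,\theta}(x)$. The same argument with $[\theta,\beta]$ covers $x\geq\theta$.
\end{proof}

The bound $6\lambda^2$ does not depend on the sizes of the sets $U_i$. We will therefore take each $U_i$ to be the union of many blocks.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $\Pi$ be an optimal block partition with as few blocks as possible. Spans with a common point also contain the largest of their left endpoints. So it suffices to fix an integer $\theta\in[P]$ and to count the narrow blocks whose span contains $\theta$. We call them \emph{open}. For an open block $B$, let
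\[
M_B=g_B^-(\theta)+g_B^+(\theta)=\iota_B+\sum_{j\in B}|p_j-\theta|,\qquad
\Gamma_B=\sum_{B'\in\Pi\setminus\{B\}}n_{B'}\,g_B(\rho_{B'}).
\]
The number $M_B$ is an integer with $M_B\leq P+nP\leq2P^2$. Since $g_B\leq2L_B$, we also have $\Gamma_B\leq2P^2$. Moreover,
\begin{equation}\label{eq:own}
n_B|\rho_B-\theta|=|g_B^+(\theta)-g_B^-(\theta)|\leq M_B .
\end{equation}

At most one open block has $M_B=0$. Indeed, such a block is balanced and all its jobs have length $\theta$. The union of two of them is a balanced block that crosses no point, so it has $\Phi=0$ in Lemma~\ref{lem:exchange}. Merging the two would save a block without increasing the cost.

\emph{Classes.} Let $q=800\lambda^2$. Every other open block has a \emph{scale}
\[
S_B=\max\{\Gamma_B,\ qM_B\}\in[1,2qP^2].
\]
We put two of these blocks into the same class if they agree on $\lfloor\log S_B\rfloor$, on whether $S_B=\Gamma_B$, and on whether $g_B^+(\theta)\geq g_B^-(\theta)$. We show that every class has fewer than $q$ blocks. This proves the theorem with $K=1+4q(\lfloor\log(2qP^2)\rfloor+1)=\Oh{\log^3P}$.

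Suppose that we can choose $q$ blocks from one class, and let $S$ be such that $S\leq S_B<2S$ for all of them. The union of their spans is an interval $[\alpha,\beta]$ that contains $\theta$. We divide the chosen blocks into $2\lambda$ groups of $400\lambda$ blocks and let $U_i$ be the set of jobs in group $i$. Lemma~\ref{lem:rebuild} yields $I$ and $\cF$. Let $U=\bigcup_{i\in I}U_i$, let $\cB\subseteq\Pi$ consist of the blocks that contain the jobs of $U$, and let $\cR=\Pi\setminus\cB$. Then $q/2+1\leq|\cB|\leq q$. Both $\cB$ and $\cF$ are block partitions of $U$. By Lemma~\ref{lem:exchange}, the inequality $\Phi(\cF)<\Phi(\cB)$ will contradict the optimality of $\Pi$.

\emph{The old blocks are expensive.} First assume that $S_B=\Gamma_B$ in our class. By Lemma~\ref{lem:basic}(b), $n_{B'}g_B(\rho_{B'})+n_Bg_{B'}(\rho_B)\leq2E(B,B')$ for all distinct $B,B'\in\cB$. Hence
\[
2\Phi(\cB)\geq\sum_{B\in\cB}\Gamma_B\geq qS/2 .
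\]
Otherwise, $M_B\geq S/q$ for all $B\in\cB$. Then either all of these blocks have $g_B^+(\theta)\geq S/(2q)$ or all of them have $g_B^-(\theta)\geq S/(2q)$. By Lemma~\ref{lem:basic}(c), each of the at least $q^2/8$ pairs in $\cB$ has $E(B,B')\geq S/(2q)$. In both cases,
\begin{equation}\label{eq:old}
\Phi(\cB)\geq qS/16=50\lambda^2S .
\end{equation}

\emph{The new blocks are cheap.} Write $w=6\lambda^2$ and $M=\sum_{j\in U}|p_j-\theta|$. We have $M\leq\sum_{B\in\cB}M_B\leq q\cdot2S/q=2S$, and $h(x)\leq|x-\theta|$ for all $x$. We bound the three sums in \eqref{eq:phi} in turn.

One of the $q$ chosen blocks, say $B_0$, has a span that contains $[\alpha,\theta]$. So $\Lambda_{\alpha,\theta}\leq g_{B_0}$ by Lemma~\ref{lem:basic}(a). Using this for $B\neq B_0$ and \eqref{eq:own} for $B=B_0$, we get
\[
\sum_{B\in\Pi}n_B\,\Lambda_{\alpha,\theta}(\rho_B)\leq\Gamma_{B_0}+M_{B_0}\leq2S+\frac{2S}{q}\leq\frac52S .
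\]
The same bound holds for $\Lambda_{\theta,\beta}$. So the first sum is at most $w\sum_{B\in\cR}n_Bh(\rho_B)\leq5wS$.

For $F\in\cF$, the position $\rho_F$ is the average length, and thus $n_Fh(\rho_F)\leq\sum_{j\in F}|p_j-\theta|$. Summing Lemma~\ref{lem:basic}(b) over all ordered pairs, we bound the second sum by
\[
\frac12\sum_{F'\in\cF}n_{F'}\sum_{F\in\cF}g_F(\rho_{F'})+\frac12\sum_{j\in U}\sum_{F'\in\cF}g_{F'}(p_j)
\leq\frac w2\Big(\sum_{F'\in\cF}n_{F'}h(\rho_{F'})+\sum_{j\in U}h(p_j)\Big)\leq wM\leq2wS .
\]

By \eqref{eq:balanced}, $|D_F(x)|$ is at most the number of jobs of $F$ with $p_j\leq x$, and also at most the number with $p_j>x$. Integrating the first bound over $[0,\theta]$ and the second over $[\theta,\infty)$ gives $\int_0^\infty|D_F(x)|\,dx\leq\sum_{j\in F}|p_j-\theta|$. Since $|D_F|\leq w$, the third sum, including its factor $\frac12$, is at most $wM/2\leq wS$.

Altogether, $\Phi(\cF)\leq8wS=48\lambda^2S$. By \eqref{eq:old}, this is less than $\Phi(\cB)$.
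\end{proof}

\subsection{The Dynamic Program}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We sort the narrow jobs and the wide jobs separately by non-decreasing length and describe the dynamic program as a shortest path problem. A \emph{state} consists of the numbers of narrow and of wide jobs handled so far, a time $t\in\{0,\dots,P\}$ and a list of at most $K$ \emph{records}, with $K$ as in Theorem~\ref{thm:structure}. A record stands for an unfinished narrow block. It stores a declared number of jobs $r\in[n]$, a declared makespan $L\in[P]$, the number of jobs received so far, the current loads of its two machines, and whether it has been placed. There are five kinds of transitions:
\begin{enumerate}
\item Create an empty, unplaced record with any values $r$ and $L$, at cost $0$.
\item Add the next narrow job to one machine of a record, provided that the record then has at most $r$ jobs and loads at most $L$. The cost is the new load of that machine.
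\item Place an unplaced record at time $t$, at cost $rt$, and increase $t$ by $L$.
\item Start the next wide job $j$ at time $t$, at cost $t+p_j$, and increase $t$ by $p_j$.
\item Delete a record that is placed and has received exactly $r$ jobs, at cost $0$.
\end{enumerate}
A placed record may still receive jobs. We compute a shortest path from the empty state with $t=0$ to a state in which all jobs are handled and no record is left.

Every such path reserves disjoint time intervals for the wide jobs and the records, and the jobs of a record fit into its interval. So it describes a feasible schedule. The completion time of a narrow job is the starting time of its record plus the cost of adding the job. Hence the length of the path is the total completion time.

Conversely, take the partition $\Pi$ from Theorem~\ref{thm:structure}. Let $x$ run through all lengths of narrow jobs and all positions of blocks in increasing order. For each $x$, we first create the records of the narrow blocks with $\alpha_B=x$, declaring $n_B$ and $L_B$. We then add the narrow jobs of length $x$ as prescribed by $\Pi$, place or start the blocks with $\rho_B=x$, and delete the records with $\beta_B=x$. During these steps, only blocks whose span contains $x$ have a record. So this is a valid path, and its length is $\cost(\Pi)$ by Lemma~\ref{lem:blocks}.

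The graph has $P^{\Oh{K}}=P^{\Oh{\log^3P}}$ states and non-negative costs, which gives the running time.
\end{proof}

\subsection{The Lower Bound}

In our reductions, large numbers of identical wide jobs dominate the objective. The next lemma does the necessary calculation once, for any number of machines. A block partition is \emph{tight} if none of its blocks leaves a machine idle before the block ends. Given a finite set $\cM\subseteq\mathbb{N}$ of \emph{markers}, we define
\[
G(L,r)=\sum_{\mu\in\cM}\min\{L,r\mu\},\qquad \Psi(\Pi)=\sum_{B\in\Pi}G(L_B,n_B).
\]

\begin{lemma}\label{lem:markers}
Fix $m\geq2$. Let $J$ be a non-empty set of narrow jobs such that $L^*=\frac1m\sum_{j\in J}size_j\,p_j$ is an integer, let $\cM$ be a set of markers and let $z\in\mathbb{N}$. We can construct an instance of the decision version of \Pm{} that is positive if and only if $J$ has a tight block partition $\Pi$ with $\Psi(\Pi)\leq z$. The construction time and the total processing time are polynomial in $p(J)+z+\sum_{\mu\in\cM}\mu$.
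\end{lemma}
\begin{proof}
Let $W=p(J)^2+1$. We add to $J$ exactly $W$ wide jobs of length $\mu$ for every $\mu\in\cM$, and $W(z+1)$ wide jobs of length $p(J)$. Let $c_0$ be the optimum for the wide jobs alone, which we obtain by sorting them. A block partition of the new instance consists of the wide jobs and a block partition $\Pi$ of $J$. As $L_B\leq p(J)$ for $B\in\Pi$, its cost is
\[
c_0+W(z+1)\sum_{B\in\Pi}L_B+W\,\Psi(\Pi)+\cost(\Pi).
\]
Here, $0\leq\cost(\Pi)\leq|J|\,p(J)<W$. The integer $\sum_BL_B$ is at least $L^*$, with equality exactly if $\Pi$ is tight. So the cost is at most $y=c_0+W(z+1)(L^*+1)-1$ if and only if $\Pi$ is tight and $\Psi(\Pi)\leq z$.
\end{proof}

We now let two machines simulate $k$ bins, at the price of a factor $2^{\Oh{k}}$ in the processing times. Given an instance of \MP, set
\[
b=2A+1,\qquad \gamma=6(\nu+2k),\qquad \eta=2kb,\qquad Z=16^{2k}\gamma\eta,
\]
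and for $s\in[k]$ set
\[
H_s=16^{2k-s}\gamma,\qquad Z_s=16^sZ,\qquad d_s=H_sb+T_s .
\]
The set $J$ contains the following jobs of size $1$:
\begin{itemize}
\item an \emph{item job} of length $a_i$ for every $i\in[\nu]$,
\item $\sum_sH_s$ \emph{ballast jobs} of length $b$,
\item a pair of \emph{anchors} with lengths $Z_s$ and $Z_s-d_s$ for every $s\in[k]$.
\end{itemize}
The markers are $\mu_i=4\cdot16^i\eta$ for $i\in[2k]$, and $z=\sum_sG(Z_s,H_s)+Z-1$.

The two anchors of pair $s$ are meant to run side by side. They leave a gap of length $d_s$, which is filled by $H_s$ ballast jobs and the items of bin $s$. Pairs with a small index need many ballast jobs, and pairs with a large index are long. A block with two pairs would make many jobs wait for a long one, and this keeps the bins apart. We verify this in Appendix~\ref{app:proofs}:

\begin{lemma}\label{lem:reduction}
The instance of \MP{} is positive if and only if $J$ has a tight block partition $\Pi$ with $\Psi(\Pi)\leq z$.
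\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $p(J)=2\sum_sZ_s$, so Lemma~\ref{lem:markers} applies with $m=2$. Since $\nu\leq A$, the numbers $p(J)$, $z$ and $\sum_i\mu_i$ are bounded by $(2^kA)^{\Oh{1}}$. So Lemmas~\ref{lem:markers} and~\ref{lem:reduction} reduce \MP{} to \Ptwo{} in time $(2^kA)^{\Oh{1}}$, with $P\leq(2^kA)^{\Oh{1}}$.

A $P^{\Oh{1}}$-time algorithm would thus solve \MP{} in time $2^{\Oh{k}}A^{\Oh{1}}$, and the first claim follows from Theorem~\ref{thm:jkms}. If we start from a sparse formula with $N$ variables, Lemma~\ref{lem:sat} gives $P=2^{\Oh{\sqrt N}}$. A running time of $P^{o(\log P)}=2^{o(\log^2P)}$ then becomes $2^{o(N)}$, which contradicts the ETH.
\end{proof}

Both bounds carry over to approximation schemes by standard arguments (see Appendix~\ref{app:proofs}). Here, $|I|$ denotes the binary encoding length of the instance.

\begin{corollary}\label{cor:approx}
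For $0<\varepsilon\leq\frac12$, a $(1+\varepsilon)$-approximation for \Ptwo{} can be computed in time $2^{\Oh{\log^4(n/\varepsilon)}}|I|^{\Oh{1}}$. There is no FPTAS unless $\mathrm{FPT}=\mathrm{W}[1]$, and no approximation scheme with running time $2^{o(\log^2(n/\varepsilon))}|I|^{\Oh{1}}$ unless the ETH fails.
\end{corollary}

\section{Problems With Three or More Machines}\label{sec:more}

Our algorithm used that any $\lambda$ narrow jobs contain a block without idle time. This is false for $m\geq3$, because jobs of size $m-1$ are narrow but cannot run next to each other. They behave like jobs with a prescribed machine, and the problem becomes strongly NP-hard, as it does in that setting~\cite{CLL98}.

\begin{theorem}\label{thm:three}
For every fixed $m\geq3$, \Pm{} is strongly NP-hard, even if all sizes are in $\{1,m-1,m\}$.
\end{theorem}
\begin{proof}
Let $a_1,\dots,a_{3k}$ and $T$ be an instance of \textsc{3-Partition}. Set $X=kT+6$ and $Z=k^2X+kT+1$. The set $J$ contains
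\begin{itemize}
\item an \emph{item job} of size $m-1$ and length $Z+a_i$ for every $i\in[3k]$,
\item a \emph{filler} of size $m-1$ and length $Z+sX$ for every $s\in[k]$,
\item a \emph{frame} of size $1$ and length $f_s=4Z+sX+T$ for every $s\in[k]$.
\end{itemize}
The jobs of size $m-1$ have the same total length as the frames, so $L^*=\sum_sf_s$ is an integer. The markers are $\mu_s=\lfloor f_s/5\rfloor+1$ for $s\in[k]$. As $X\geq6$, we have $f_s<5\mu_s<f_t$ whenever $s<t$. Let $z=\sum_sG(f_s,5)$. All these numbers are polynomial in $k$ and $T$. By Lemma~\ref{lem:markers}, it remains to show that the \textsc{3-Partition} instance is positive if and only if $J$ has a tight block partition with $\Psi\leq z$.

Given a solution, we form one block for every $s$. One machine runs frame $s$, and the other machines run filler $s$ and the three item jobs of bin $s$. This partition is tight and has $\Psi=z$.

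Conversely, let $\Pi$ be tight with $\Psi(\Pi)\leq z$. Since $2(m-1)>m$, no two jobs of size $m-1$ overlap in time. While one of them runs, the remaining machine must run a frame. So in every block, the frames have at least the total length of the jobs of size $m-1$. The totals over all blocks agree, so equality holds in every block. It follows that $L_B$ is the total length of the frames in $B$.

If $B$ has $r$ frames, then $4rZ\leq L_B<(4r+1)Z$. Likewise, any $r'$ jobs of size $m-1$ have total length in $[r'Z,(r'+1)Z)$. Hence $B$ has $4r$ such jobs, $r\geq1$ and $n_B=5r$. For every marker $\mu$, we get
\[
\min\{L_B,n_B\mu\}\geq\sum_{\text{frames $s$ of }B}\min\{f_s,5\mu\}.
\]
If $B$ has two frames $s<t$, this inequality is strict for $\mu=\mu_s$. The right-hand sides sum to $z$ over all blocks and markers. So every block has exactly one frame.

In the block of frame $s$, the four other jobs have total length $4Z+sX+T$. Subtracting $4Z$ and reducing modulo $X$ shows that the sum of its items $a_i$ is congruent to $T$. Both numbers lie in $[0,X)$, so they are equal. Thus the $k$ blocks give a solution of \textsc{3-Partition}.
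\end{proof}

\section{Conclusion}\label{sec:conclusion}

We answered the question of Lee and Cai under the ETH: \Ptwo{} has no pseudo-polynomial algorithm, and yet it is not strongly NP-hard. On one machine, the problem is solved by sorting, and from three machines on it is strongly NP-hard.

Our bounds for two machines do not match. The exponent of $P$ is $\Oh{\log^3P}$ and, under the ETH, not $o(\log P)$. Any improvement of the bound $K$ in Theorem~\ref{thm:structure} would directly speed up the dynamic program. A natural place to start is Lemma~\ref{lem:rebuild}, where two uses of the pigeonhole principle each cost a logarithmic factor.

Another question concerns moldable jobs, for which the scheduler chooses the number of machines. Our lower bounds also hold for $P2|any|\sum C_j$, since a very large processing time forbids a choice. Our algorithm does not apply, because a moldable job has no fixed place in the order of lengths. We do not know whether that problem is strongly NP-hard.

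\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{From 3-Sat to Multiway Partition}

As in~\cite{BDW26}, we reuse bit positions by means of a greedy assignment and collect the unused items in an additional bin. Recognizing an index by storing it together with its square is the convexity trick of Behrend~\cite{Beh46}.

\begin{proof}[Proof of Lemma~\ref{lem:sat}]
Let $q=\lceil\sqrt N\rceil$. The formula has at most $3N$ occurrences of literals and at most $3N$ clauses. We divide the variables into $q$ groups of at most $q$ variables, and the clauses into $q$ groups of at most $3q$ clauses. Every occurrence $e$ belongs to a variable group $u_e\in[q]$ and to a clause group $v_e\in[q]$. It shares a group with fewer than $12q$ other occurrences. So we can greedily choose colors $\chi_e\in[12q]$ that are distinct within every group. With $Q=3Nq^2+1$, we create for every occurrence the item
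\[
a_e=1+u_eQ+u_e^2Q^2+v_eQ^3+v_e^2Q^4+2^{\chi_e}Q^5 .
\]
For a set $\pi$ of occurrences, let $a(\pi)=\sum_{e\in\pi}a_e$.

We claim that if $\pi$ lies within one group and $a(\pi')=a(\pi)$, then $\pi'=\pi$. No carries occur in the five lowest digits in base $Q$. So the sums of $1$, $u_e$, $u_e^2$, $v_e$, $v_e^2$ and $2^{\chi_e}$ over $\pi'$ equal those over $\pi$. If $\pi$ lies in variable group $u$, then $\sum_{e\in\pi'}(u_e-u)^2=\sum_{e\in\pi}(u_e-u)^2=0$, so $\pi'$ lies in the same group. The same holds for clause groups. Within a group, the numbers $2^{\chi_e}$ are distinct powers of two, and the claim follows.

A \emph{pattern} of a variable group is the set of its occurrences that are false under some assignment of its variables. A pattern of a clause group consists of one occurrence from each of its clauses. Every group has at least one and at most $2^{\Oh{q}}$ patterns. The formula is satisfiable if and only if we can choose one pattern per group such that the chosen patterns are pairwise disjoint.

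Number all groups by $s\in[2q]$. Let $X=2\sum_ea_e+1$ and $T_s=(2q+s)X$. For every pattern $\pi$ of group $s$, we create a \emph{selector} item of size $T_s-a(\pi)>T_s-X/2$. We add one item of size $5qX$, let $A$ be the total size of all items and set $T_{2q+1}=A-\sum_{s\leq2q}T_s\geq4qX>0$. Then $k=2q+1$, and both $A$ and the construction time are $2^{\Oh{q}}$.

Given disjoint patterns, we fill each bin $s\leq2q$ with the occurrences of the chosen pattern and its selector. All other items go into the last bin. Conversely, consider a solution and a bin $s\leq2q$. Since $T_s\leq4qX$, this bin contains neither the item of size $5qX$ nor two selectors. The occurrence items sum to less than $X/2$, so it contains exactly one selector, say for pattern $\pi$ of group $s'$. If $\pi'$ is the set of occurrences in the bin, then $T_{s'}-a(\pi)+a(\pi')=T_s$. This forces $s'=s$ and $a(\pi')=a(\pi)$, so $\pi'=\pi$ by the claim. Hence the first $2q$ bins give pairwise disjoint patterns.
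\end{proof}

\subsection{From Multiway Partition to Two Machines}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Let $G_s=G(Z_s,H_s)$, so that $z=\sum_sG_s+Z-1$. Let $d=\sum_sd_s$, which is also the total length of the item and ballast jobs. We have $d<16^{2k}\gamma b$ and $\sum_i\mu_i<5\cdot16^{2k}\eta$. Hence, for all $s,t\in[k]$,
\begin{equation}\label{eq:numbers}
2kd<Z,\qquad (\nu+2k)\sum_i\mu_i<Z,\qquad Z_t=16^{s+t}\eta H_s .
\end{equation}
In particular, all anchors have positive length.

Suppose that the instance of \MP{} has a solution. For every $s$, we form a block with the anchor of length $Z_s$ on one machine. The other machine runs the second anchor of the pair, $H_s$ ballast jobs and the items of bin $s$. This partition is tight, and block $s$ has makespan $Z_s$. Each of the $\nu+2k$ item jobs and anchors adds at most $\sum_i\mu_i$ to the value $\sum_sG_s$ that the ballast jobs account for. So $\Psi\leq z$ by \eqref{eq:numbers}.

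For the other direction, let $\Pi$ be tight with $\Psi(\Pi)\leq z$, and let $B\in\Pi$. Then $\sum_{j\in B}\sigma_jp_j=0$. Let $\kappa_s\in\{-2,\dots,2\}$ be the sum of the signs of those anchors of pair $s$ that lie in $B$. We get $|\sum_s\kappa_sZ_s|\leq2d<Z$. Hence $\sum_s\kappa_s16^s=0$, and so every $\kappa_s$ is zero. This means that the two anchors of a pair always lie in the same block and on different machines.

Let $\cS$ be the set of pairs in $B$, and let $\tau_s$ be the sign of the shorter anchor of pair $s\in\cS$. The equation $\sum_{j\in B}\sigma_jp_j=0$ now reads
\[
b\Big(\sum_{s\in\cS}\tau_sH_s-\sum_{\text{ballast jobs }j\in B}\sigma_j\Big)=\sum_{\text{item jobs }j\in B}\sigma_jp_j-\sum_{s\in\cS}\tau_sT_s .
\]
The right-hand side has absolute value at most $2A<b$, so both sides are zero.

If $\cS=\{s\}$, then $B$ contains at least $H_s$ ballast jobs, and its item jobs have total length at least $T_s$. Since $L_B\geq Z_s$, we have $G(L_B,n_B)\geq G_s$.

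Now let $|\cS|\geq2$, with smallest element $s$ and largest element $t$. Then $n_B\geq H_s-\sum_{u>s}H_u\geq H_s/2$ and $L_B\geq\sum_{u\in\cS}Z_u-d$. For $i\geq s+t$, \eqref{eq:numbers} gives $n_B\mu_i\geq2Z_t\geq\sum_{u\in\cS}Z_u$. Keeping only these markers, we obtain
\[
G(L_B,n_B)\geq(2k+1-s-t)\sum_{u\in\cS}Z_u-2kd .
\]
On the other hand, every $u\in[k]$ satisfies
\[
G_u\leq(2k+1-2u)Z_u+H_u\sum_{i<2u}\mu_i\leq\Big(2k+1-2u+\frac13\Big)Z_u ,
\]
because $H_u\sum_{i<2u}\mu_i\leq\frac4{15}16^{2u}\eta H_u=\frac4{15}Z_u$. Therefore
\[
G(L_B,n_B)-\sum_{u\in\cS}G_u\geq\sum_{u\in\cS}\Big(2u-s-t-\frac13\Big)Z_u-2kd .
\]
The coefficient of $Z_t$ is at least $\frac23(t-s)$. All other coefficients are at least $-\frac43(t-s)$, and $\sum_{u<t}Z_u\leq Z_t/15$. So the right-hand side is at least $\frac{26}{45}(t-s)Z_t-Z\geq Z$.

If some block contained two pairs, summing over all blocks would give $\Psi(\Pi)\geq\sum_sG_s+Z>z$. So the $k$ pairs lie in $k$ different blocks, and the block of pair $s$ has items of total size at least $T_s$. Since $\sum_sT_s=A$, equality holds for every $s$, and these blocks contain all items. This is a solution of \MP.
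\end{proof}

\subsection{Approximation Schemes}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Let $p_{\max}=\max_jp_j$ and $\kappa=\varepsilon p_{\max}/n^2$. We round every length up to a multiple of $\kappa$. If we keep the machines and the order of the jobs in an optimal schedule, each completion time grows by at most $n\kappa$. So the optimum grows by at most $\varepsilon p_{\max}$, and hence by a factor of at most $1+\varepsilon$. After division by $\kappa$, the lengths are integers with sum $\Oh{n^3/\varepsilon}$. We solve this instance with Theorem~\ref{thm:upper} and multiply the starting times by $\kappa$, which gives a feasible schedule for the original jobs.

The optimum is an integer of value at most $nP$. So a $(1+\varepsilon)$-approximation with $\varepsilon=1/(nP+1)$ determines it exactly. For this choice, $n/\varepsilon$ and $|I|$ are $P^{\Oh{1}}$, and both lower bounds follow from Theorem~\ref{thm:lower}.
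\end{proof}

\end{document}
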